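# Selfish Control Can Make Maximum-Error-First Scheduling Worse than Round Robin in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study $N$ identical linear Gaussian agents, each minimizing its own finite-horizon quadratic regulation cost. A base station (BS) delivers state measurements to a fraction $\alpha$ of the controllers in each slot. It observes the states but not the controls, and serves the agents with the largest apparent estimation errors. An agent can therefore obtain a measurement by disturbing its own plant. We analyze all approximate Nash equilibria of this game when $\alpha\to0$, the horizon is at least $\alpha^{-3}$, and $N$ is sufficiently large given $\alpha$ and the horizon. Costs are averaged over the agents and measured in excess of the full-information cost. If the plant has spectral radius one, every equilibrium costs $2\nu+o(1)$ times as much as round robin, where $\nu$ is the size of the largest Jordan block on the unit circle. For a scalar random walk, the same scheduler thus costs at most $1/3+o(1)$ times round robin with obedient agents and $2+o(1)$ times with selfish ones. If the spectral radius exceeds one, the ratio is at least of order $1/(\alpha\log(1/\alpha))$. Approximate equilibria exist, and we do not assume that they are symmetric or stationary. Finally, for long horizons and large populations, a scheduler with individual budgets has an approximate equilibrium whose cost is arbitrarily close to the cooperative optimum.

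## I. Introduction

When many control loops share a network, the scheduler can rank them by how old their information is or by how wrong it is. Ranking by error is usually considered better. It underlies the maximum-error-first (MEF) protocol [3] and value-of-information scheduling [5], [6]. For a single integrator, triggering on the error reduces the mean-square error by a factor of three at the same rate [4].

Aggarwal, Zaman, Bastopcu and Başar [1] posed this scheduling problem for a large population of *rational* agents. Their BS receives every plant state, but weights each agent's age of information (AoI) by its *expected* squared error. The schedule therefore ignores the states, and the controls have no dual effect. This raises a natural question: would rational agents be better off if the BS ranked them by the errors it observes?

We show that for MEF, with scarce bandwidth and plants that are not asymptotically stable, they are worse off. A BS that does not see the controls scores a deliberate push as if it were a disturbance. Agents then bid for measurements with control effort, and competition raises the winning score far above the level of the noise. The schedule loses its advantage over round robin, and the agents also pay for their bids.

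**Related Literature:** The schedulers of [1] and its extension to erasure channels [2] depend on ages and types, so they cannot be influenced through the controls. The works [3]–[6] treat the controllers as part of a common design. So does [7], which establishes separation for a scalar loop with a rate constraint. The closest earlier work is by Ramesh, Sandberg and Johansson [8]. They show that state-based scheduling gives the control a dual effect, and that removing the applied controls from the scheduler's input restores certainty equivalence. That remedy requires knowing the controls. We study what happens when selfish agents choose them privately. Periodic communication can also beat event-triggered communication for reasons unrelated to incentives, such as simultaneous updates of all agents [9] or scheduling overhead [10].

The economic mechanism is familiar from tournaments and all-pay auctions [11], [12]. It is also known that ignoring costly signals can be better than allocating by them [13]. Our game does not reduce directly to these models. A losing bid tells an agent something about its own state, the value of winning depends on what it has learned, and the winning score varies over time. We borrow the use of budgets from [14]. Our existence and large-population arguments are in the spirit of [15] and [16], respectively.

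**Contribution:** Our results concern identical linear Gaussian agents with finite-horizon regulation costs and unobserved controls. In the first two, $\alpha\to0$, the horizon is at least $\alpha^{-3}$, and $N$ is sufficiently large given both.

- For spectral radius one, every approximate Nash equilibrium under MEF has $2\nu+o(1)$ times the average excess cost of round robin (Theorems 1 and 3). Equivalently, the agents pay on average what round robin costs at its *peak* age.
- For spectral radius greater than one, the ratio is at least $c/(\alpha\log(1/\alpha))$ (Theorems 2 and 3). The loss is thus unbounded for each fixed unstable plant.
- Approximate equilibria exist (Proposition 1). For a scalar random walk, obedient agents do obtain the classical factor-three gain under MEF (Proposition 3), so the reversal is caused by incentives.
- For long horizons and large populations, individual budgets support an approximate equilibrium with nearly optimal cooperative cost (Proposition 4).

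**Organization:** Section II formulates the game, and Section III derives the dynamics of the scores. Section IV studies one agent facing given thresholds and then analyzes the mean-field equilibria. Section V returns to the $N$-agent game. Section VI gives examples, and Section VII concludes the paper.

**Notations:** We write $\|x\|_S^2=x^\top Sx$ and $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$. For a random sequence over the horizon $T$, let $\langle x_k\rangle=\frac1T\sum_{k=0}^{T-1}\mathbb E x_k$. Positive constants $c,C$ depend only on the plant and cost matrices, and may change between lines. The relation $\asymp$ means equality up to such constants.

## II. System Model and Problem Formulation

### A. Regulation Problem

The plant of agent $i\in\{1,\dots,N\}$ evolves in $\mathbb R^n$ as
$$X^i[k+1]=AX^i[k]+BU^i[k]+W^i[k],\qquad X^i[0]=0 .\tag{1}$$
Its cost is
$$J_i=\frac1T\,\mathbb E\Big[\sum_{k=0}^{T-1}\big(\|X^i[k]\|_Q^2+\|U^i[k]\|_R^2\big)+\|X^i[T]\|_P^2\Big],$$
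where $P$ is the stabilizing solution of the algebraic Riccati equation. The following assumption holds throughout.

**Assumption 1.**
(i) The noises are independent with law $\mathcal N(0,K_W)$, where $K_W>0$.
(ii) $Q\ge0$, $R>0$, $(A,B)$ is controllable, and $(A,Q^{1/2})$ is observable.
(iii) The links are instantaneous and error-free. The BS observes all states and no controls.

In each slot $1\le k<T$, the BS selects $R_d=\alpha N$ agents, where $0<\alpha<1$. If agent $i$ is selected, we write $\zeta^i[k]=1$ and call $k$ a *reception*. Its controller then learns $X^i[k]$ before choosing $U^i[k]$. Slot $0$ counts as a reception for everyone.

A *strategy* chooses each control as a measurable function of the agent's own reception times and received states so far, and of a private random seed. The seeds are independent of one another and of the noise. Agents may use nonlinear estimators and draw inferences from silence.

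Let
$$\Lambda=R+B^\top PB,\qquad \Pi=\Lambda^{-1}B^\top PA,\qquad H=A-B\Pi .$$
The matrix $H$ is Schur stable. Completing the square gives
$$J_i=\operatorname{tr}(PK_W)+\mathcal E_i,\qquad \mathcal E_i=\langle\|u^i[k]\|^2\rangle,\qquad u^i=\Lambda^{1/2}(U^i+\Pi X^i).\tag{2}$$
The first term is the optimal full-information cost. We call $\mathcal E_i$ the *excess cost* and write $\bar{\mathcal E}=\frac1N\sum_i\mathcal E_i$. We omit the index $i$ when it is not needed.

### B. Centralized Scheduling Problem

The decoder of [1] sets $Z[k]=X[k]$ at a reception and $Z[k]=AZ[k-1]+BU[k-1]$ otherwise. An agent is *obedient* if it uses $U=-\Pi Z$.

Let $s(k)$ be the last reception strictly before $k$. The BS computes the error that an obedient agent would have without a new measurement:
$$y[k]=X[k]-H^{k-s(k)}X[s(k)],\qquad y[0]=0.\tag{3}$$
The *MEF scheduler* selects the $R_d$ agents with the largest *scores* $\|y^i[k]\|$. Ties have probability zero. Scores $\|y\|_S$ with $S>0$ are covered by a change of coordinates. The *round-robin scheduler* serves the agents in cyclic order.

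**Definition 1.** A strategy profile is an $\epsilon$-Nash equilibrium if no agent can lower its cost by more than $\epsilon$ by changing its own strategy.

## III. Centralized Scheduling Problem Analysis

Set $F=\Lambda^{1/2}\Pi$, $G=B\Lambda^{-1/2}$ and $e=X-Z$. Choosing $U$ is equivalent to choosing $v=\Lambda^{1/2}(U+\Pi Z)$. Obedience means $v=0$, and in general $u=v+Fe$. Define
$$w(s,k)=\sum_{j=s}^{k-1}A^{k-1-j}W[j],\qquad h(t)=\mathbb E\|Fw(0,t)\|^2 .$$
The function $h$ is nondecreasing. If $\Delta[k]$ is the AoI after the decision in slot $k$, then $e[k]=w(k-\Delta[k],k)$. We write
$$\tau=1/\alpha,\qquad \bar h=h(\lfloor\tau\rfloor).$$

Under a schedule that ignores the states, $\mathbb E\|u[k]\|^2=\mathbb E\|v[k]\|^2+\mathbb Eh(\Delta[k])$, so obedience is optimal. At any time $k\ge t$, at least a fraction $(1-\alpha t)^+$ of the agents have age at least $t$. Round robin attains this bound. It is therefore optimal among such schedules, both for (2) and for the weighted AoI of [1]. Its long-run excess cost, which also bounds its finite-horizon excess cost from above, is
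$$\mathcal E_{\rm RR}=\sum_{t\ge1}(1-\alpha t)^+\big(h(t)-h(t-1)\big).\tag{4}$$

From (1) and (3), we obtain two descriptions of $y$:
$$y[k+1]=(1-\zeta[k])Hy[k]+Gu[k]+W[k],\tag{5}$$
$$y[k]=d[k]+w(s(k),k),\qquad d[k]=\sum_{j=s(k)}^{k-1}H^{k-1-j}Gv[j].\tag{6}$$
Equation (5) shows that a high score requires excess cost. Equation (6) shows how an agent can produce a high score.

The *$L$-clipped* version of a strategy follows it until the first slot in which $\|v\|>L$, and uses $v=0$ from that slot onward.

**Lemma 1.** *The following hold under any causal scheduler.*

*(i) For $0\le s\le k$, $\mathbb E[\|Fe[k]\|^2;\text{ a reception occurs in }[s,k]]\le h(k-s)$. In particular, obedience costs at most $h(T)$.*

*(ii) If a strategy has excess cost at most $E_0$, clipping occurs with probability $O(L^{-2})$ and increases the cost by at most $O(L^{-1})$. These constants may also depend on $T$ and $E_0$.*

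*Proof.* (i) Let $Y_j=FA^{k-j}e[j]$ if a reception occurs in $[s,j]$, and $Y_j=0$ otherwise. Then $Y_s=0$, and $Y_{j+1}$ is either $0$ or $Y_j+FA^{k-1-j}W[j]$. Hence
$$\mathbb E\|Y_{j+1}\|^2\le\mathbb E\|Y_j\|^2+\mathbb E\|FA^{k-1-j}W[j]\|^2.$$
Summing over $j$ proves the claim.

(ii) We have $\|e[k]\|\le\Xi:=\max_{s\le j\le T}\|w(s,j)\|$, and $\Xi$ has all moments. Thus $\mathbb E\sum_k\|v[k]\|^2$ is bounded, and Markov's inequality gives the first claim. After clipping, the stage cost is at most $\|F\|^2\Xi^2$. The Cauchy–Schwarz inequality gives the second claim. ∎

Let $\rho$ be the spectral radius of $A$. Let $\nu$ be the size of the largest Jordan block with an eigenvalue of modulus $\rho$, and put $\gamma=2\nu-1$.

**Lemma 2.** *We have $\mathbb E\|w(0,t)\|^2\le C(1+h(t))$. Moreover:*

*(i) If $\rho=1$, then $h(t)\sim h_0t^\gamma$ for some $h_0>0$, and $h(t+1)-h(t)\le C(1+t)^{\gamma-1}$. Also, $\mathcal E_{\rm RR}\sim\bar h/(2\nu)$ as $\alpha\to0$.*

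*(ii) If $\rho>1$, then $h(t)\asymp t^{2\nu-2}\rho^{2t}$ for large $t$, and $\mathcal E_{\rm RR}\le C\alpha\bar h$ for small $\alpha$.*

*Proof.* Since $A=H+GF$,
$$w(0,t)=\sum_{j<t}H^{t-1-j}\big(GFw(0,j)+W[j]\big).$$
Stability of $H$ and monotonicity of $h$ give the first bound. For $\rho\ge1$ and large $t$, it follows that
$$h(t)\asymp\mathbb E\|w(0,t)\|^2\asymp\sum_{j<t}\|A^j\|^2,\qquad\text{where }\|A^j\|\asymp(1+j)^{\nu-1}\rho^j.$$
If $\rho=1$, the Jordan form gives $h(j+1)-h(j)=j^{2\nu-2}(f(j)+o(1))$, where $f$ is a finite trigonometric sum. Such a sum has a mean value, so $h(t)/t^\gamma$ converges. The limit is positive by the preceding estimate. Both statements about $\mathcal E_{\rm RR}$ now follow from (4). ∎

**Lemma 3.** *Let $\xi\in\mathbb R^q$ be centered Gaussian with $\mathbb E\|\xi\|^2=V>0$. For every vector $x$, every interval $I$ of length $\delta$, and every $z\ge0$,*
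$$\mathbb P(\|x+\xi\|^2\in I)\le\sqrt{q\delta/V},\qquad \mathbb P(\|\xi\|^2\ge zV)\le2e^{-z/4}.$$

*Proof.* Some principal coordinate of $\xi$ has variance at least $V/q$. Given the other coordinates, the first event confines it to a set of length at most $2\sqrt\delta$. This proves the first bound. The second follows from $\mathbb Ee^{\|\xi\|^2/(4V)}\le\sqrt2$, which holds by Jensen's inequality applied to the principal coordinates. ∎

## IV. Decentralized Bidding Problem

Consider a generic agent facing deterministic thresholds $\eta_1,\dots,\eta_{T-1}\in[0,\infty)$. It has a reception in slot $k\ge1$ exactly when $\|y[k]\|>\eta_k$. Set $\eta_k=0$ for $k\le0$, and let $\mathcal E(\mu,\eta)$ be the excess cost of a strategy $\mu$.

**Definition 2.** The pair $(\mu,\eta)$ is an *approximate mean-field equilibrium* (MFE) if
$$|\mathbb P(\zeta[k]=1)-\alpha|\le\alpha^3\quad(1\le k<T),\qquad \mathcal E(\mu,\eta)\le\inf_{\mu'}\mathcal E(\mu',\eta)+2 .$$

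This includes exact equilibria. A population that uses different strategies is represented by drawing one of them with the private seed.

Let $\mathcal F_s$ be generated by the seed and $W[0],\dots,W[s-1]$. We repeatedly use the following observation.

**(P)** The controls that an agent will apply after slot $s$, for as long as it receives nothing, are determined at slot $s$. Thus $u[k]-Fw(s,k)$ agrees with an $\mathcal F_s$-measurable vector if there is no reception in $(s,k]$. Likewise, $y[k]-w(s,k)$ agrees with an $\mathcal F_s$-measurable vector $D(s,k)$ if there is no reception in $(s,k)$.

### A. The Price of a Reception

Define
$$\Gamma=\sum_{j\ge0}H^jGG^\top(H^j)^\top,\qquad \kappa=1/\|\Gamma\|,\qquad \lambda=\kappa\langle\eta_k^2\rangle .$$
The next two lemmas show that a reception in slot $k$ has an approximate price of $\kappa\eta_k^2$. Thus $\lambda$ is the mean price.

In this section $\tau$ is sufficiently large. Choose an integer $\ell=O(\log\tau)$ such that $\|H^\ell\|\le\tau^{-3}$ and the sum of the first $\ell$ terms of $\Gamma$ has norm at least $\|\Gamma\|/(1+\tau^{-3})$.

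**Lemma 4 (High scores are paid for).** *Let $\mathcal S\subset\{1,\dots,T-1\}$ be either the set of receptions in this range or a random set whose elements are at least $\ell$ apart. Let $\mathcal P$ be the union, over $j\in\mathcal S$, of the windows $I_j=[\max\{s(j),j-\ell\},\,j)$. For $0<\theta\le1$,*
$$\langle\|u[k]\|^2\mathbf 1_{k\in\mathcal P}\rangle\ge(1-\theta)\kappa\langle\|y[k]\|^2\mathbf 1_{k\in\mathcal S}\rangle-\frac C\theta(1+\tau^{-6}\lambda).$$

*Proof.* The windows are disjoint. By (5),
$$y[j]=\sum_{k\in I_j}H^{j-1-k}Gu[k]+n_j,\qquad \|n_j\|\le\sum_{k<j}\|H^{j-1-k}\|\,\|W[k]\|+\tau^{-3}\eta_{j-\ell}.$$
The last term is needed only if $s(j)<j-\ell$, in which case $\|y[j-\ell]\|\le\eta_{j-\ell}$. Hence $\langle\|n_j\|^2\rangle\le C(1+\tau^{-6}\lambda)$. By the definition of $\kappa$,
$$\sum_{k\in I_j}\|u[k]\|^2\ge\kappa\|y[j]-n_j\|^2\ge\kappa(1-\theta)\|y[j]\|^2-\kappa\|n_j\|^2/\theta .$$
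Sum over $j\in\mathcal S$ and take expectations. ∎

**Lemma 5 (Receptions can be bought).** *Let $0=k_0<k_1<\dots<k_r<T$ be deterministic, with $\ell\le k_i-k_{i-1}\le b$ and $T-k_r\le b$, where $b\le\tau^2$. Put*
$$\mathcal S=\{k_1,\dots,k_r\},\qquad a(k)=k-\max\{k_i:k_i\le k\},\qquad M^2=(\log\tau)^2(1+h(b+\ell)).$$
*There is a strategy whose excess cost is, for every $\theta\in[\tau^{-2},1]$, at most*
$$\langle h(a(k)+\ell)\rangle+(1+\theta)\kappa\langle\eta_k^2\mathbf 1_{k\in\mathcal S}\rangle+\frac{CM^2r}{\theta T}+C\tau^{-3}(\lambda+M^2).$$

*Proof.* For each $i\ge1$, take a minimum-energy pulse $v[k_i-\ell],\dots,v[k_i-1]$ whose contribution to $d[k_i]$ in (6) has norm $\eta_{k_i}+M$. Its energy is at most
$$(1+\tau^{-3})\kappa(\eta_{k_i}+M)^2.$$
The agent applies this pulse with a fresh random sign and abandons it at the first reception in $(k_i-\ell,k_i]$. At all other times it uses $v=0$. Say that attempt $i$ *succeeds* if such a reception occurs. Attempt $0$ succeeds by convention.

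Let $q_i$ be the probability that attempt $i$ fails. If attempt $i-1$ succeeds and attempt $i$ fails, then $\|d[k_i]\|=\eta_{k_i}+M$. By (6), $\|w(s,k_i)\|\ge M$ for some $s\ge k_i-b-\ell$. Lemmas 2 and 3 bound the probability of this event by $\tau^{-5}$.

Moreover, for any fixed past and noise path, at least one of the two signs succeeds. Otherwise the two values of $y[k_i]$ would be at distance $2(\eta_{k_i}+M)$ and would both lie in the ball of radius $\eta_{k_i}$. Therefore $q_i\le\tau^{-5}+q_{i-1}/2$, which gives $q_i\le2\tau^{-5}$.

Fix $k$, and let $k_i=k-a(k)$. By Lemma 1(i), the event that attempt $i$ succeeds contributes at most $h(a(k)+\ell)$ to $\mathbb E\|Fe[k]\|^2$. On failure we use $\|e[k]\|\le\eta_k+\|d[k]\|$. Here $\|d[k]\|$ is bounded by the convolution of the summable sequence $\|H^jG\|$ with the deterministic pulse magnitudes. By Young's inequality, failures contribute at most $C\tau^{-5}(\lambda+M^2)$ to the time average.

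On the $r\ell$ pulse slots, use
$$\|v+Fe\|^2\le(1+\theta/4)\|v\|^2+(1+4/\theta)\|Fe\|^2,$$
and bound $(\eta_{k_i}+M)^2$ in the same way. Since $\ell h(b+\ell)\le M^2$, adding the contributions proves the claim. ∎

Apply Lemma 5 with $k_i=\ell+\omega+(i-1)p$ and $b=p+\ell$, where $\omega$ is uniform on $\{0,\dots,p-1\}$. Each slot is chosen with probability at most $1/p$, and $a(k)\le\ell+((k-\ell-\omega)\bmod p)$. Thus every approximate MFE satisfies
$$\mathcal E\le\frac1p\sum_{t<p}h(t+2\ell)+(1+C\theta)\frac\lambda p+\frac{C(\log\tau)^2(1+h(p+2\ell))}{\theta p}+2\tag{7}$$
for all integers $\ell\le p\le2\tau$ and all $\theta\in[\tau^{-2},1]$.

### B. Mean-Field Analysis for Spectral Radius One

**Theorem 1.** *Suppose that Assumption 1 holds and $\rho=1$. As $\alpha\to0$, uniformly over $T\ge\alpha^{-3}$ and over all approximate MFE,*
$$\mathcal E=(1+o(1))\bar h=(2\nu+o(1))\mathcal E_{\rm RR},\qquad \alpha\lambda=\Big(1-\frac1{2\nu}+o(1)\Big)\bar h .$$

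The main difficulty is that an agent can approach the threshold and learn from the outcome, whether or not it wins. We show that such a bid costs almost as much as a sure reception. Optimality then forces the error left over after bids to be negligible.

*Proof.* Take $\theta=\tau^{-1/4}$. By Lemma 2, $\bar h\ge c\tau$.

**Step 1: A bound on the prices.** Apply Lemma 4 to the receptions, and denote the union of their windows by $\mathcal P_0$. This gives
$$\langle\|u[k]\|^2\mathbf 1_{k\in\mathcal P_0}\rangle\ge(1-o(1))\alpha\lambda-o(\bar h).\tag{8}$$
Taking $p=\lfloor2\tau\rfloor$ in (7) gives $\mathcal E\le C\bar h+(\frac12+o(1))\alpha\lambda$. Hence
$$\alpha\lambda=O(\bar h),\qquad \mathcal E=O(\bar h).\tag{9}$$

**Step 2: Bids.** Let $b=\lceil\tau\log\tau\rceil$ and $M^2=(\log\tau)^2(1+h(2b))$. Then $M^2/\bar h$ is bounded by a power of $\log\tau$. By averaging, there is a residue class modulo $b$, whose slots we call *checkpoints*, such that
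$$\kappa\langle\eta_k^2\mathbf 1_{k\text{ is a checkpoint}}\rangle\le\lambda/b=o(\bar h).\tag{10}$$

Let $r(j)$ be the last reception or checkpoint strictly before $j$. By (P),
$$y[j]=D(r(j),j)+w(r(j),j).$$
Call $j\ge1$ a *bid* if $\|D(r(j),j)\|\ge\eta_j-M$. Call a slot *marked* if it is a bid, a reception or a checkpoint. Let $a_k<b$ be the time since the last marked slot at or before $k$, and define
$$x_k=u[k]-Fw(k-a_k,k).$$
This is the control error with the noise since the last marked slot removed.

Let $\mathcal N_k$ be the event that $\|w(s,j)\|\le M$ whenever $\max\{0,k-b\}\le s\le j\le k$. By Lemmas 2 and 3, $\mathbb P(\mathcal N_k^c)\le\tau^{-10}$.

**Step 3: The cost between marked slots.** We claim that, for any random set $\mathcal P$ with $\langle\mathbf 1_{k\in\mathcal P}\rangle\le\tau^{-1/3}$,
$$\langle\|u[k]\|^2\mathbf 1_{k\notin\mathcal P}\rangle\ge\langle h(a_k)\rangle+\langle\min\{\|x_k\|^2,\bar h\}\rangle-o(\bar h).\tag{11}$$
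Define $\phi(x,\xi)=\min\{\|x+\xi\|^2,\,2\|\xi\|^2+2\bar h\}$. Then
$$\tfrac12\big(\phi(x,\xi)+\phi(x,-\xi)\big)\ge\|\xi\|^2+\min\{\|x\|^2,\bar h\}.\tag{12}$$
If neither term is truncated, this follows from the parallelogram law. Otherwise a truncated term alone gives the bound.

Fix $k$ and a slot $\sigma\in(k-b,k]$. Let $E_\sigma$ be the event that $\sigma$ is marked and that, if no further reception occurred, $(\sigma,k]$ would contain no bid or checkpoint. By (P), $E_\sigma\in\mathcal F_\sigma$. We have
$$\{a_k=k-\sigma\}\subset E_\sigma\subset\{a_k=k-\sigma\}\cup\mathcal N_k^c .$$
For the second inclusion, note that on $\mathcal N_k$ a first reception in $(\sigma,k]$ would have to be a bid.

Let $\xi_\sigma=Fw(\sigma,k)$, and let $\hat x_\sigma$ be the $\mathcal F_\sigma$-measurable version of $u[k]-\xi_\sigma$ from (P). The vector $\xi_\sigma$ is symmetric and independent of $\mathcal F_\sigma$. By (12),
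$$\sum_\sigma\mathbb E[\phi(\hat x_\sigma,\xi_\sigma);E_\sigma]\ge\mathbb E\big[h(a_k)+\min\{\|x_k\|^2,\bar h\}\big].$$
All values of $\phi$ here are bounded by $2\bar h+2\max_\sigma\|\xi_\sigma\|^2$. This variable has $L^2$ norm at most $CM^2$, by Lemma 3 and a union bound.

By Cauchy–Schwarz, replacing each $E_\sigma$ with $\{a_k=k-\sigma,\ k\notin\mathcal P\}$ therefore decreases the sum by at most
$$CM^2\big(b\tau^{-5}+\mathbb P(k\in\mathcal P)^{1/2}\big).$$
The time average of this loss is $o(\bar h)$. The resulting sum is at most $\mathbb E[\|u[k]\|^2;k\notin\mathcal P]$, which proves (11).

**Step 4: Replacing bids by sure receptions.** Let $g=\lceil\sqrt\tau\rceil$. Starting from $k_0=0$, let $k_{i+1}$ be the first marked slot at or after $k_i+g$. Put
$$\mathcal S=\{k_1,k_2,\dots\},\qquad \pi=\kappa\langle\eta_k^2\mathbf 1_{k\in\mathcal S}\rangle.$$
If $k\in\mathcal S$ is not a checkpoint and $\mathcal N_k$ holds, then $\eta_k\le\|y[k]\|+2M$. Minkowski's inequality, (9) and (10) give
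$$\sqrt\pi\le\big(\kappa\langle\|y[k]\|^2\mathbf 1_{k\in\mathcal S}\rangle\big)^{1/2}+2M\sqrt{\kappa/g}+\sqrt{\lambda/b}+\tau^{-5}\sqrt\lambda ,$$
where the last three terms are $o(\sqrt{\bar h})$.

Lemma 4 and (9) now show that $\pi=O(\bar h)$ and that the windows of $\mathcal S$ carry cost at least $\pi-o(\bar h)$. These windows occupy at most a fraction $\ell/g\le\tau^{-1/3}$ of the slots. By (11),
$$\mathcal E\ge\pi+\langle h(a_k)\rangle+\langle\min\{\|x_k\|^2,\bar h\}\rangle-o(\bar h).\tag{13}$$

A deviating agent can draw an independent copy of $\mathcal S$ in advance and apply Lemma 5 to it. The gaps lie between $g$ and $b+g$, and $a(k)\le a_k+g$. By Lemma 2, $h(a+g+\ell)-h(a)=o(\bar h)$ uniformly for $a\le b$. The equilibrium condition therefore gives
$$\mathcal E\le\pi+\langle h(a_k)\rangle+o(\bar h).$$
Comparing this with (13), we obtain
$$\langle\min\{\|x_k\|^2,\bar h\}\rangle=o(\bar h).\tag{14}$$

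**Step 5: No gain over round robin.** Fix $0<z<z'<1$, and set $t=\lfloor z\tau\rfloor$ and $t'=\lfloor z'\tau\rfloor$. All but a fraction $o(1)$ of the slots satisfy $k\ge t'$ and have no checkpoint in $(k-t',k]$. For such a slot, let $\mathcal A_k$ be the event that $(k-t',k]$ contains no reception. Definition 2 gives $\mathbb P(\mathcal A_k)\ge1-z'-o(1)$.

On $\mathcal A_k$, the variable $a_k$ agrees with an $\mathcal F_{k-t'}$-measurable variable $\hat a$. If $\hat a<t$, then by (P), $x_k$ agrees with an $\mathcal F_{k-t'}$-measurable vector plus
$$F\big(w(k-t',k)-w(k-\hat a,k)\big).$$
Given $\mathcal F_{k-t'}$, this last vector is centered Gaussian. Its second moment is at least $h(t')-h(t)\sim(z'^\gamma-z^\gamma)\bar h$. For fixed $\delta\in(0,1)$, Lemma 3 gives
$$\mathbb P(\mathcal A_k,\ a_k<t)\le\mathbb P(\|x_k\|^2>\delta\bar h)+C\sqrt{\delta/(z'^\gamma-z^\gamma)} .$$
The first term on the right has time average $o(1)$ by (14). Letting $\alpha\to0$, then $\delta\downarrow0$, and then $z'\downarrow z$, we find $\langle\mathbf 1_{a_k\ge t}\rangle\ge1-z-o(1)$. A Riemann sum now yields
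$$\langle h(a_k)\rangle\ge\Big(\int_0^1(1-z)\gamma z^{\gamma-1}dz-o(1)\Big)\bar h=\frac{\bar h}{\gamma+1}-o(\bar h).\tag{15}$$

**Step 6: The equilibrium price.** For a lower bound, combine (8), (15), and (11) with $\mathcal P=\mathcal P_0$. This is allowed because $\langle\mathbf 1_{k\in\mathcal P_0}\rangle\le2\alpha\ell$. For an upper bound, use (7) with $p=\lfloor z\tau\rfloor$. For each fixed $z\in(0,2]$,
$$\alpha\lambda+\frac{\bar h}{\gamma+1}-o(\bar h)\le\mathcal E\le\frac{\alpha\lambda}z+\frac{z^\gamma\bar h}{\gamma+1}+o(\bar h).$$
Let $\beta$ be any limit point of $\alpha\lambda/\bar h$ along equilibria with $\alpha\to0$. It is finite by (9). The last display shows that $\beta/z+z^\gamma/(\gamma+1)$ is minimized over $(0,2]$ at $z=1$. Differentiating gives $\beta=\gamma/(\gamma+1)$. Taking $z=1$ then gives $\mathcal E/\bar h\to1$, and Lemma 2 completes the proof. ∎

### C. Mean-Field Analysis for Unstable Plants

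**Theorem 2.** *Suppose that Assumption 1 holds and $\rho>1$. There is $c>0$ such that, for all sufficiently small $\alpha$ and all $T\ge\alpha^{-3}$, every approximate MFE satisfies*
$$\mathcal E\ge\frac{c}{\alpha\log(1/\alpha)}\,\mathcal E_{\rm RR}.$$

Here an agent that waits about $\tau$ slots cannot aim accurately, and it pays for overshooting the threshold. Buying slightly earlier avoids this loss. Only a high price can deter that deviation.

*Proof.* By Lemma 2, it suffices to prove $\mathcal E\ge c\bar h/\log\tau$. We may therefore assume $\mathcal E\le\bar h$. The same lemma gives
$$h(t+j)\ge c\rho^{2j}h(t)\qquad\text{for all large }t\text{ and all }j\ge0.\tag{16}$$

**Step 1: Overshoot.** Let $\Omega=\langle(\|y[k]\|^2-\eta_k^2)\zeta[k]\rangle$. We claim that $\Omega\ge c\alpha\bar h$.

First we bound the age at the end of the horizon. By (P), Lemma 3, and $\mathbb E\|u[T-1]\|^2\le T\bar h$,
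$$\mathbb P(\Delta[T-1]\ge t)\le\inf_{\delta>0}\Big(C\sqrt{\delta/h(t)}+T\bar h/\delta\Big)\le C\big(T\bar h/h(t)\big)^{1/3}.$$
Together with (16), this gives $\mathbb E\Delta[T-1]\le\tau+C\log T$.

Let $f_t$ be the expected number of completed intervals of length $t$ between receptions, divided by $T$. Since $T\ge\tau^3$,
$$\sum_tf_t\le\alpha+\alpha^3,\qquad \sum_ttf_t=\frac{T-1-\mathbb E\Delta[T-1]}T\ge1-\alpha .\tag{17}$$
Split these intervals according to whether their final overshoot $\|y\|^2-\eta^2$ exceeds $\delta$. Use Markov's inequality for those where it does. For the others, use (P) and Lemma 3, conditioning at the start of the interval. This gives
$$f_t\le\Omega/\delta+C\alpha\sqrt{\delta/h(t)} .$$

Let $t_0=\lfloor\tau\rfloor-j_0$ for a constant $j_0$, and suppose that $\Omega\le\alpha h(t_0)$. For $t=t_0+j$, choose $\delta=h(t_0)\rho^j$. By (16), $f_{t_0+j}\le C\alpha\rho^{-j/2}$. Hence
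$$\sum_ttf_t\le t_0(\alpha+\alpha^3)+C_1\alpha,$$
where $C_1$ does not depend on $j_0$. This contradicts (17) for $j_0=\lceil C_1\rceil+3$. Therefore $\Omega>\alpha h(t_0)\ge c\alpha\bar h$.

**Step 2: Buying earlier.** Apply Lemma 4 to the receptions with $\theta=\alpha$. Since $\bar h$ grows exponentially in $\tau$, Step 1 gives
$$\mathcal E\ge(1-C\alpha)\alpha\lambda+c\alpha\bar h .\tag{18}$$
In (7), take $\theta=\alpha$ and
$$p=\lfloor\tau\rfloor-2\ell-\lceil2\log\tau/\log\rho\rceil.$$
By (16), $h(p+2\ell)\le C\tau^{-4}\bar h$. Since $p=\tau-O(\log\tau)$,
$$\mathcal E\le(1+C\alpha\log\tau)\alpha\lambda+o(\alpha\bar h).$$
Comparison with (18) gives $\alpha\lambda\ge c\bar h/\log\tau$. Substituting this into (18) completes the proof. ∎

**Remark 1.** Theorems 1 and 2 also apply to a finite-horizon mean-field version of the consensus cost in [1]. For a deterministic mean-field trajectory, completing the square adds a known feedforward term to $u$ and to the obedient control. If the BS includes that term in its prediction, (5) and (6) are unchanged. The excess is then measured above the full-information cost of tracking that trajectory. The finite-population results below are stated for the regulation cost only.

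## V. $N$-Agent Game

### A. $\epsilon$-Nash Analysis

**Proposition 1.** *Under MEF, an $\epsilon$-Nash equilibrium exists for all $N$, $R_d$, $T$ and $\epsilon>0$.*

*Proof.* First restrict every agent to $\|v\|\le L$. Fix a pure strategy and force a reception pattern $z$. The path $y=(y[1],\dots,y[T-1])$ then has a density $p^z(y)$. By (6), $W[k]$ equals $y[k+1]-(1-z_k)Ay[k]$ plus a bounded term. The excess cost is a function of $y$ with at most quadratic growth. Thus both $p^z$ and the cost times $p^z$ are bounded by an integrable function $q$ that does not depend on the strategy.

Let $S_{\mathbf z}$ be the set of joint paths on which MEF produces the patterns $\mathbf z=(z^1,\dots,z^N)$. This set does not depend on the strategies. Each agent's cost is a finite sum of integrals
$$\int_{S_{\mathbf z}}\prod_{j=1}^N f_j(y^j)\,dy^1\cdots dy^N,$$
where $0\le f_j\le q$ and $f_j$ depends only on $z^j$ and agent $j$'s strategy.

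Approximate each $S_{\mathbf z}$, in the finite measure with density $\prod_jq(y^j)$, by a finite disjoint union of product sets. All costs are then uniformly approximated by polynomials in finitely many bounded statistics of the individual strategies. Each agent therefore has a finite set of strategies that approximates all its bounded strategies, uniformly over the opponents. A mixed Nash equilibrium of a sufficiently fine finite game is an $\epsilon/2$-equilibrium among bounded strategies.

By Lemma 1(i), only deviations with cost at most $h(T)$ matter. For large $L$, Lemma 1(ii) replaces each of them by a bounded deviation at an extra cost of at most $\epsilon/2$. ∎

**Proposition 2.** *Fix $\alpha$ and $T$. For all sufficiently large $N$ with $\alpha N$ an integer, and every $\epsilon$-Nash equilibrium under MEF with $\epsilon\le1$, there is an approximate MFE $(\mu,\eta)$ with $|\bar{\mathcal E}-\mathcal E(\mu,\eta)|\le2$.*

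*Proof.* In this proof, constants may depend on $\alpha$ and $T$. Limits are taken as $N\to\infty$, uniformly over equilibria. By Lemma 1(i), $\mathcal E_i\le h(T)+1$ for every $i$.

**Step 1: An independent population.** Construct a *shadow* population with the same strategies, seeds and noises, in which every agent faces deterministic thresholds. Choose $\eta_k$ recursively so that the number $N_k$ of shadow receptions in slot $k$ has mean $R_d$. This is possible because the scores have continuous distributions. The shadow agents are independent, so $\mathbb E|N_k-R_d|\le\sqrt N$.

Let $m_k$ count the agents whose actual and shadow reception histories differ by slot $k$. If one agent deviates in the actual game, count it from the start. Agents not counted at slot $k-1$ have the same scores in both systems at slot $k$. Among them, the two sets of winners are nested, and their sizes differ by at most $m_{k-1}+|N_k-R_d|$. Hence $m_k\le2m_{k-1}+|N_k-R_d|$, and
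$$\mathbb E m_k\le2^T(\sqrt N+1).\tag{19}$$

**Step 2: The generic strategy.** Let $\mu$ choose an agent uniformly at random and follow its $L$-clipped strategy. By (19) and Lemma 1(ii), its reception probabilities under $\eta$ are $\alpha+O(L^{-2})+o(1)$. Also,
$$\mathcal E(\mu,\eta)\le\bar{\mathcal E}+O(L^{-1})+o(1).\tag{20}$$
Indeed, when the actual and shadow histories agree, the clipping estimate applies. When they differ, the stage cost of $\mu$ is at most $(L+\|F\|\Xi)^2$, which contributes $o(1)$ for fixed $L$.

**Step 3: Deviations.** By (5), the actual scores in equilibrium have uniformly bounded second moments. Together with (19), this gives a constant $L_0$ with two properties. First, $\eta_k\le L_0$. Second, in expectation at least half of the shadow agents have $\|y[k]-W[k-1]\|\le L_0$.

Fix $\delta\in(0,1)$. The Gaussian density is bounded below on bounded sets. Hence the expected fraction of shadow scores in $(\eta_k,\eta_k+\delta]$ is bounded below by a positive constant. The same holds for $(\eta_k-\delta,\eta_k]$ if $\eta_k\ge\delta$.

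Now let one agent deviate to any strategy $\mu'$ with $\|v\|\le L$. By Chebyshev's inequality and (19), with probability $1-o(1)$ it wins whenever its score exceeds $\eta_k+\delta$ and loses whenever its score is below $\eta_k-\delta$. Its score is within $\delta$ of $\eta_k$ with probability $O(\delta)$, because the noise density is bounded and $\eta_k\le L_0$.

Letting $N\to\infty$ and then $\delta\downarrow0$ shows that its reception history agrees with its history under $\eta$ with probability $1-o(1)$. Its cost is therefore $\mathcal E(\mu',\eta)+o(1)$, uniformly in $\mu'$. The Nash property and Lemma 1(ii) give
$$\bar{\mathcal E}\le\inf_{\mu'}\mathcal E(\mu',\eta)+1+O(L^{-1})+o(1).\tag{21}$$
Choose $L$ large and then $N$ large. Equations (20) and (21) prove the claim. ∎

We can now state the main result.

**Theorem 3.** *Suppose that Assumption 1 holds and the BS uses MEF. Let $\alpha$ be rational, let $T\ge\alpha^{-3}$, and let $N\ge N_0(\alpha,T)$ with $\alpha N$ an integer. For each $0<\epsilon\le1$, an $\epsilon$-Nash equilibrium exists. As $\alpha\to0$, uniformly over these parameters and all such equilibria:*

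*(i) If $\rho=1$, then $\bar{\mathcal E}=(2\nu+o(1))\,\mathcal E_{\rm RR}$.*

*(ii) If $\rho>1$, then $\bar{\mathcal E}\ge\dfrac{c}{\alpha\log(1/\alpha)}\,\mathcal E_{\rm RR}$.*

*Proof.* Existence is Proposition 1. By Proposition 2, Theorems 1 and 2 apply up to an additive error of at most $2$. This error is negligible because $\mathcal E_{\rm RR}\to\infty$. ∎

### B. Obedient Agents

The next result combines the calculation of [4] with a comparison argument of the kind used in [17].

**Proposition 3.** *Suppose that $n=1$, $A=1$, and all agents are obedient under MEF. Then, uniformly in $T$,*
$$\lim_{N\to\infty}\bar{\mathcal E}\le\big(\tfrac13+o(1)\big)\mathcal E_{\rm RR}\qquad(\alpha\to0).$$

*Proof.* Normalize $K_W=1$. The coupling (19) holds for any profile, so it suffices to consider the shadow population. In each slot, the law of $|e|$ is updated by adding Gaussian noise to $e$ and then moving the largest fraction $\alpha$ of absolute values to zero. Both operations preserve the stochastic order of $|e|$. For the first, this holds because $\mathbb P(|x+W|>a)$ increases with $|x|$.

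Choose a constant threshold $\eta$ such that the exit time $\sigma$ of a Gaussian random walk $S_t$ from $[-\eta,\eta]$ has mean $\tau$. The stationary error law of this threshold rule is a fixed point of the update above. Since the population starts at zero, this law dominates it at all times.

Optional stopping gives
$$\mathbb ES_\sigma^2=\tau,\qquad \mathbb ES_\sigma^4=6\,\mathbb E\sum_{t<\sigma}S_t^2+3\tau .$$
The overshoot $|S_\sigma|-\eta$ is stochastically dominated by $|W|$. Hence $\eta^2\sim\tau$ and $\mathbb ES_\sigma^4\sim\tau^2$. The stationary mean-square error is therefore asymptotic to $\tau/6$. Under round robin it is asymptotic to $\tau/2$. ∎

### C. Scheduling with Individual Budgets

A *frame design* consists of a causal scheduler and a strategy for one agent over $b$ slots, beginning with a reception. Its *rate* is the expected number of receptions, including the first, divided by $b$. Let $\mathcal E^*(\alpha)$ be the infimum of the excess cost over frame designs of any length with rate at most $\alpha$.

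Written in terms of $y$ and $v$, frame designs can be concatenated. Thus $\mathcal E^*$ is nonincreasing and convex. It is finite, and hence continuous on $(0,1)$. By convexity, every $N$-agent scheduler and strategy profile satisfies $\bar{\mathcal E}\ge\mathcal E^*(\alpha+1/T)$. The next result applies the quota principle of [14].

**Proposition 4.** *Fix a rational $\alpha\in(0,1)$ and $\epsilon>0$. For sufficiently large $T$, and then sufficiently large $N$, some scheduler serving at most $\alpha N$ agents per slot has an $\epsilon$-Nash equilibrium with $\bar{\mathcal E}\le\mathcal E^*(\alpha)+\epsilon$.*

*Proof.* By continuity and clipping, there is a frame design with bounded $v$, rate strictly below $\alpha$, and cost at most $\mathcal E^*(\alpha)+\epsilon/4$. Let $b$ be its length.

Agent $i$ and the BS repeat this design, starting frames in the slots congruent to $i$ modulo $b$. The agent uses $v=0$ before its first frame. The BS always grants the first reception of a frame. It grants each agent at most $(\alpha-1/b)T$ other receptions in total. It also drops such other receptions when needed to respect the capacity.

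If everyone follows the design, a given agent exhausts its budget with probability tending to zero as $T\to\infty$. For fixed $T$, the probability of a capacity conflict tends to zero as $N\to\infty$. Both statements follow from the law of large numbers. The cost of a frame has a bounded second moment in all cases. Hence every agent's cost is eventually at most $\mathcal E^*(\alpha)+\epsilon/2$.

A deviator has at most $\alpha T+2$ receptions, and the rest of the system acts on it as a causal scheduler. Its cost is therefore at least $\mathcal E^*(\alpha+2/T)$. For large $T$, this is at least $\mathcal E^*(\alpha)-\epsilon/2$. ∎

## VI. Examples

Take $A=B=Q=R=K_W=1$. Then $h(t)=t$ and $\kappa=\sqrt5$. The results above give the following leading-order costs.

| Scheduler | Agents | Excess cost |
|---|---|---|
| MEF | Obedient | At most $\tau/6$ |
| Round robin | Obedient or selfish | $\tau/2$ |
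| MEF | Any equilibrium in Theorem 3 | $\tau$ |

In equilibrium, $\lambda\sim\tau^2/2$, so the root-mean-square threshold is about $0.47\tau$. The noise accumulated over $\tau$ slots is only of order $\sqrt\tau$. Half of the equilibrium excess cost is spent on reaching the threshold.

For a double integrator, the equilibrium excess cost is asymptotically four times that of round robin. For a chain of $\nu$ integrators, the factor is $2\nu$. These factors do not depend on $B$, $Q$, $R$ or $K_W$, as long as Assumption 1 holds.

## VII. Conclusion

In this paper, we have studied MEF scheduling for identical rational agents whose controls are hidden from the BS. With scarce bandwidth and a sufficiently large population, every approximate equilibrium is worse than round robin when the plant is not asymptotically stable. The factor tends to $2\nu$ for spectral radius one, and it is unbounded for spectral radius greater than one. This gives an incentive-based reason for the age-based scheduling of [1]. Individual budgets make the cooperative gains attainable in an approximate equilibrium.

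Our finite-population theorem fixes the horizon before letting $N$ grow, and the proof requires $N$ to be at least exponential in $T$. It does not exclude cooperation sustained by punishments in a fixed population over an infinite horizon. We also have not shown that the bound for unstable plants is tight. Further questions concern heterogeneous agents and scores that combine the observed error with the age.

## References

[1] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, and T. Başar, "Weighted age of information based scheduling for large population games on networks," arXiv:2209.12888, 2022.

[2] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, and T. Başar, "Large population games on constrained unreliable networks," arXiv:2303.09515, 2023.

[3] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, 2002.

[4] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

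[5] O. Ayan, M. Vilgelm, M. Klügel, S. Hirche, and W. Kellerer, "Age-of-information vs. value-of-information scheduling for cellular networked control systems," *Proc. ICCPS*, 2019.

[6] Z. Hashemi and D. Maity, "Multi-agent event-triggered LQG control under shared communication constraints," arXiv:2609.21974, 2026.

[7] A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "Separation is optimal for LQR under intermittent feedback," arXiv:2603.27833, 2026.

[8] C. Ramesh, H. Sandberg, and K. H. Johansson, "Design of state-based schedulers for a network of control loops," *IEEE Trans. Autom. Control*, 2013.

[9] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Analysis of time- versus event-triggered consensus for a single-integrator multi-agent system," *Proc. IEEE CDC*, 2022.

[10] D. Baumann and T. B. Schön, "On the trade-off between event-based and periodic state estimation under bandwidth constraints," arXiv:2304.00559, 2023.

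[11] E. P. Lazear and S. Rosen, "Rank-order tournaments as optimum labor contracts," *J. Political Economy*, 1981.

[12] M. R. Baye, D. Kovenock, and C. G. de Vries, "The all-pay auction with complete information," *Economic Theory*, 1996.

[13] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," *Proc. ACM STOC*, 2008.

[14] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, 2007.

[15] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.*, 1985.

[16] D. Fudenberg, D. Levine, and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Economic Theory*, 1998.

[17] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.
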